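# Restricted Generalized Nash Equilibria and the Cones of Shadow Prices that Guarantee Their Existence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized Nash equilibrium problem (GNEP) with shared constraints typically has a continuum of solutions. Fukushima proposed selecting among them by requiring the shadow prices to lie in a prescribed cone, and left open the existence of such a restricted GNE for general cones. We determine which cones guarantee existence throughout each of two standard classes of games. The numbers of players and of shared constraints are fixed and at least two, the players' problems are smooth and convex, and the strategy sets are compact and of arbitrary dimension. First, under the extended Mangasarian-Fromovitz constraint qualification, a closed cone guarantees existence if and only if an explicit associated map into a sphere is stably essential. Next, we consider jointly convex games with a Slater point, and closed cones in which each resource is priced either for all players or for none. Such a cone admits an equilibrium in every game if and only if it admits one of Rosen's normalized equilibria in every game, and this holds if and only if its rank-one part is stably essential. Both criteria are elementary for convex cones and product cones, and decidable for semialgebraic cones with rational data.

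**Key words.** Generalized Nash equilibrium, shared constraints, restricted GNE, normalized equilibrium, existence, essential map.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, several players minimize their own objectives while drawing on common resources [4]. Different players may attach different shadow prices to the same resource, and for this reason the equilibria usually form a continuum. The classical remedy is the normalized equilibrium of Rosen [16], in which the players' price vectors are positive multiples of one another. When the constraints are jointly convex and have a Slater point, a normalized equilibrium exists for every choice of the multiples.

Normalization forces all players to agree on the relative values of the resources. To relax this requirement, Fukushima [6] introduced the restricted GNE, whose shadow prices only have to lie in a given cone $\Lambda$. He observed that one exists whenever $\Lambda$ contains one of Rosen's cones, and posed the study of existence for more general cones as an open problem.

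Particular restrictions have been studied by several authors. Schiro, Pang and Shanbhag [17] treated affine games by Lemke's method, allowing price ratios that depend on the resource. Pustilnik and Borrelli [15] used such ratios in dynamic games and pointed out that their parametrization does not ensure a solution for every choice. Tang, Wang, Low and Chiang [18] proved existence for communication networks whose users perceive link prices differently. Kulkarni and Shanbhag [11] gave conditions under which a game that has a GNE also has one with equal prices. For other approaches to selection, see [7, 14]. To our knowledge, no necessary and sufficient condition on the cone has been given.

This paper gives two such conditions. The first concerns the assumptions of [6], namely compact strategy sets and the extended Mangasarian-Fromovitz constraint qualification. Adding up the players' prices for each resource defines a map into a sphere. A closed cone yields a restricted GNE in every game of this class exactly when no suspension of that map is null-homotopic (Theorem 5.2).

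The second, which is our main result, concerns Rosen's jointly convex games and closed cones that price each resource either for all players or for none. If such a cone yields a restricted GNE in every game, then in every game it yields one that is normalized (Theorem 6.2). Its non-normalized elements therefore contribute nothing to the guarantee of existence. For product cones, which are the ones used in [6], it follows that Fukushima's sufficient condition is also necessary. For convex cones it is not necessary, and we give the exact condition.

Several of our tools are known. The link between essential maps and coincidence points goes back to Holsztyński [9]. Essential maps entered the theory of equilibrium refinement through Mertens [13], and a stable form of essentiality was used by Govindan and Wilson [8] for finite games. Letting one player copy another is the idea of imitation games [12]. We also use a convex extension theorem of Azagra and Mudarra [1]. The main new ingredient is Proposition 6.1, which constructs jointly convex games whose shadow prices all lie, up to scale, near a prescribed set of normalized prices.

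**Notations:** We write $|\cdot|$ for the sum of the absolute values of the entries of a vector or matrix, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for a vector of ones. We put $I=[0,1]$ and $\Delta_k=\{t\in\mathbb R^k_+ : |t|=1\}$. For a compact convex set $C$, the symbols $\partial C$, $\Pi_C$ and $\mathcal N_C$ denote the relative boundary, the Euclidean projection and the normal cone. Vector inequalities are componentwise. Cones contain the origin and need not be convex.

## 2 Restricted Generalized Nash Equilibrium

Fix the number $N\ge2$ of players and the number $m\ge2$ of shared constraints. Given the rivals' strategies $x^{-\nu}$, player $\nu$ solves

$$
\text{minimize } f^\nu(x^\nu,x^{-\nu})\quad\text{subject to } g_i(x^\nu,x^{-\nu})\le0,\ i=1,\dots,m,\quad x^\nu\in X^\nu\subseteq\mathbb R^{n_\nu}.
$$

The functions $f^\nu$ and $g_i$ are continuously differentiable on $\mathbb R^n$, where $n=\sum_\nu n_\nu$, and convex in $x^\nu$. The sets $X^\nu$ are convex, and $X=\prod_\nu X^\nu$. The KKT system is

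$$
0\in\nabla_{x^\nu}f^\nu(x)+\sum_{i=1}^m\lambda_i^\nu\nabla_{x^\nu}g_i(x)+\mathcal N_{X^\nu}(x^\nu),\qquad \nu=1,\dots,N, \tag{1}
$$

$$
\lambda_i^\nu\ge0,\quad g_i(x)\le0,\quad\lambda_i^\nu g_i(x)=0\qquad\text{for all } i,\nu. \tag{2}
$$

We regard $\lambda$ as an $m\times N$ matrix with rows $\lambda_i$ and columns $\lambda^\nu$. Given a cone $\Lambda\subseteq\mathbb R_+^{m\times N}$, a point $x\in X$ is a *$\Lambda$-restricted GNE* if (1) and (2) hold with some $\lambda\in\Lambda$.

For $\beta\in\mathbb R^N_{++}$, Rosen's cone is $\Lambda^m_\beta=\{t\beta^T : t\in\mathbb R^m_+\}$. The *normalized part* of $\Lambda$ is

$$
\Lambda^{\rm nor}=\Lambda\cap\bigcup_{\beta>0}\Lambda^m_\beta .
$$

Thus a $\Lambda^{\rm nor}$-restricted GNE is a normalized equilibrium whose shadow prices lie in $\Lambda$.

We call $\Lambda$ *positive* if every row of every $\lambda\in\Lambda$ is either zero or strictly positive. This property is assumed in [6, Section 6], and it holds whenever the ratios $\lambda_i^\nu/\lambda_i^{\nu'}$ are required to be bounded. If $\Lambda$ is closed and positive, then $\Lambda^{\rm nor}$ consists of its matrices of rank at most one, and so is closed.

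## 3 Assumptions and KKT Systems

The following assumption is in force throughout.

**(A1)** Each $X^\nu$ is nonempty and compact.

We study the two classes of games defined by the next two assumptions.

**(A2)** For each $x\in X$ and each $\nu$, there is $\hat x^\nu\in X^\nu$ such that $\nabla_{x^\nu}g_i(x)^T(\hat x^\nu-x^\nu)<0$ for all $i$ with $g_i(x)\ge0$.

**(A3)** Each $g_i$ is convex on $\mathbb R^n$, and $g(\hat x)<0$ for some $\hat x\in X$.

Assumption (A2) is the extended Mangasarian-Fromovitz constraint qualification (e-MFCQ) of [6], written in terms of the sets $X^\nu$. It follows from the version in [6], and the two agree when the $X^\nu$ are boxes. Assumption (A3) describes Rosen's setting.

We say that $\Lambda$ *guarantees existence under (A2)* if every game satisfying (A1) and (A2), whatever its dimensions $n_\nu$, has a $\Lambda$-restricted GNE. The same terminology applies to (A3).

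To treat both classes together, consider the conditions

$$
g_i(x)\ge0\quad\text{whenever }\lambda_i\ne0, \tag{3}
$$

$$
0\in\sum_{i=1}^m\lambda_i^\nu\nabla_{x^\nu}g_i(x)+\mathcal N_{X^\nu}(x^\nu),\qquad\nu=1,\dots,N. \tag{4}
$$

A game satisfies ${\rm CQ}(\Lambda)$ if no $x\in X$ and $\lambda\in\Lambda\setminus\{0\}$ satisfy both (3) and (4).

**Lemma 3.1.**

*(a) (A2) implies ${\rm CQ}(\Lambda)$ for every $\Lambda$.*

*(b) (A3) implies ${\rm CQ}(\Lambda^{\rm nor})$ for every $\Lambda$.*

*(c) Suppose that $0\in X^\nu\subseteq\mathbb R_+^{n_\nu}$ and $g(x)=\sum_\nu A^\nu x^\nu-b$, with nonnegative matrices $A^\nu$ and $b>0$. Then ${\rm CQ}(\Lambda)$ holds for every positive $\Lambda$.*

**Proof.** Suppose that $x$ and a nonzero $\lambda$ in the relevant cone satisfy (3) and (4).

(a) Choose $\nu$ with $\lambda^\nu\neq0$. By (4), $\sum_i\lambda_i^\nu\nabla_{x^\nu}g_i(x)^T(\hat x^\nu-x^\nu)\ge0$. This contradicts (3) and (A2).

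(b) Write $\lambda=t\beta^T$ with $\beta>0$. Dividing the $\nu$th relation in (4) by $\beta^\nu$ shows that $x$ minimizes the convex function $t^Tg$ on $X$. However, $t^Tg(\hat x)<0\le t^Tg(x)$.

(c) Testing (4) with $0\in X^\nu$ gives $(\lambda^\nu)^TA^\nu x^\nu\le0$. If $\lambda_i\ne0$, positivity yields $(A^\nu x^\nu)_i=0$ for all $\nu$. Then $g_i(x)=-b_i<0$, contrary to (3). □

Define the vector of total prices by $\tau(\lambda)=\sum_\nu\lambda^\nu\in\mathbb R^m_+$.

**Lemma 3.2.** *Let $\Lambda$ be closed and let ${\rm CQ}(\Lambda)$ hold. There is $R>0$ such that $\tau(\lambda)<R\mathbf 1$ whenever $(x,\lambda)\in X\times\Lambda$ satisfies (1) and (3).*

**Proof.** Otherwise there are such pairs $(x^k,\lambda^k)$ with $|\lambda^k|\to\infty$. Passing to a subsequence, let $x^k\to x$ and $\lambda^k/|\lambda^k|\to\lambda\in\Lambda\setminus\{0\}$. Dividing (1) by $|\lambda^k|$ and taking the limit gives (4). If $\lambda_i\ne0$, then $\lambda_i^k\ne0$ for large $k$, so $g_i(x)\ge0$. This contradicts ${\rm CQ}(\Lambda)$. □

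The next lemma allows us to replace the gradients in (1) by arbitrary polynomial maps when constructing games.

**Lemma 3.3.** *Let $X$ and $g$ be given, and let $F^\nu:\mathbb R^n\to\mathbb R^{n_\nu}$ be polynomial. There is a game with polynomial objectives whose KKT multipliers are exactly those of the system (1), (2) with $F^\nu$ in place of $\nabla_{x^\nu}f^\nu$. Its strategy sets are products of the sets $X^\nu$, its shared constraints are given by $g$, and it inherits (A2) or (A3) from $(X,g)$.*

**Proof.** Read player indices modulo $N$. Player $\nu$ chooses $(x^\nu,\tilde x^{\nu-1})\in X^\nu\times X^{\nu-1}$ to minimize

$$
F^\nu(\tilde x^\nu,x^{-\nu})^Tx^\nu+\tfrac12\|\tilde x^{\nu-1}-x^{\nu-1}\|^2
$$

subject to $g(x)\le0$. Since $\tilde x^\nu$ belongs to another player, the objective is convex in player $\nu$'s variables. The conditions for the copies say exactly that $\tilde x=x$. The remaining conditions are then the required system. □

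## 4 Stably Essential Cones

For a compact metric space $Z$ and a closed subset $Z_0$, let $Z/Z_0$ be the one-point compactification of $Z\setminus Z_0$, with the added point as base point. Its $k$-fold suspension is the one-point compactification of $(Z\setminus Z_0)\times\mathbb R^k$. We write $\Sigma^k\theta$ for the $k$-fold suspension of a based map $\theta$. Null-homotopies of based maps are understood to fix the base point.

For a closed cone $\Lambda$, put

$$
L=\{\lambda\in\Lambda : |\lambda|=1\},\qquad L_0=\{\lambda\in L : \lambda_i=0\text{ for some }i\}.
$$

Then $\tau$ maps $L$ into $\Delta_m$, and $L_0$ is the preimage of $\partial\Delta_m$. Hence $\tau$ induces a map

$$
\theta_\Lambda: L/L_0\longrightarrow\Delta_m/\partial\Delta_m\cong S^{m-1}.
$$

We call $\Lambda$ *stably essential* if $\Sigma^k\theta_\Lambda$ is not null-homotopic for any $k\ge0$. This is a property of the cone alone. Two simple tests often decide it.

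**Lemma 4.1.** *If $\Lambda$ is stably essential, then $\tau(L)=\Delta_m$. If $\tau:L\to\Delta_m$ has a continuous right inverse, then $\Lambda$ is stably essential.*

**Proof.** If the compact set $\tau(L)$ is not $\Delta_m$, it misses a relative interior point. Then $\theta_\Lambda$ maps into a punctured sphere and is null-homotopic. A right inverse of $\tau$ induces a right inverse of every $\Sigma^k\theta_\Lambda$, and the identity of a sphere is not null-homotopic. □

We next record the relation between homotopy and coincidence points; compare [8, 9]. Let $Z$ be a compact subset of a Euclidean space, $C$ a compact convex set of positive dimension, and $\varphi:Z\to C$ a continuous map. Put $Z_0=\varphi^{-1}(\partial C)$, and let $\bar\varphi:Z/Z_0\to C/\partial C$ be the induced map. A map $\psi$ *avoids* $\varphi$ if $\psi(z)\neq\varphi(z)$ for all $z\in Z$.

**Lemma 4.2.**

*(a) If a continuous map $\psi:Z\to C$ avoids $\varphi$, then $\bar\varphi$ is null-homotopic.*

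*(b) Suppose that $\bar\varphi$ is null-homotopic, and let $W$ be a box containing $Z\times I$. Then some polynomial map from $W$ into the relative interior of $C\times I$ avoids $\varphi\times{\rm id}$ on $Z\times I$.*

**Proof.** (a) Identify $C$ with a Euclidean ball. Let $r(z)$ be the point at which the ray from $\psi(z)$ through $\varphi(z)$ leaves the ball. Then $r:Z\to\partial C$ is continuous and equals $\varphi$ on $Z_0$. The linear homotopy from $\varphi$ to $r$ induces a null-homotopy of $\bar\varphi$.

(b) A null-homotopy gives a map $H:Z\times I\to C/\partial C$ that is induced by $\varphi$ on $Z\times\{0\}$ and equals the base point on $(Z_0\times I)\cup(Z\times\{1\})$. Let $e:\partial(C\times I)\to C/\partial C$ collapse the cell $(\partial C\times I)\cup(C\times\{1\})$. This is a homotopy equivalence; let $e'$ be a homotopy inverse.

On the set $Z'=(\varphi\times{\rm id})^{-1}(\partial(C\times I))$ we have $H=e\circ(\varphi\times{\rm id})$. Hence the restriction of $\varphi\times{\rm id}$ to $Z'$ is homotopic, as a map into the sphere $\partial(C\times I)$, to the restriction of $e'\circ H$. By Borsuk's homotopy extension theorem [10, Chapter VI], it extends to a map $r:Z\times I\to\partial(C\times I)$.

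Let $\psi$ be $r$ followed by the antipodal map of this sphere. A coincidence of $\psi$ with $\varphi\times{\rm id}$ would have to lie in $Z'$, where $\varphi\times{\rm id}=r\ne\psi$. Thus $\psi$ avoids $\varphi\times{\rm id}$, and by compactness so does every map uniformly close to $\psi$.

Extend $\psi$ to a map $W\to C\times I$ by Tietze's theorem and projection, and shrink its values slightly toward a relative interior point. Finally, approximate it by a Bernstein polynomial, whose values are convex combinations of the values of the shrunken map. □

For $R>0$, let $\Lambda[R]$ be the compact set $\{\lambda\in\Lambda : \tau(\lambda)\le R\mathbf 1\}$. For a $k$-dimensional box $B$, we will apply Lemma 4.2 to the maps

$$
\tau\times{\rm id}:L\times B\to\Delta_m\times B, \tag{5}
$$

$$
\tau\times{\rm id}:\Lambda[R]\times B\to[0,R]^m\times B. \tag{6}
$$

The map (5) induces $\Sigma^k\theta_\Lambda$, and the map (6) induces $\Sigma^{k+1}\theta_\Lambda$. To see the latter, note that $\lambda\mapsto(\lambda/|\lambda|,\max_i\tau_i(\lambda))$ identifies $\{\lambda\in\Lambda : 0<\tau(\lambda)<R\mathbf 1\}$ with $(L\setminus L_0)\times(0,R)$. Likewise, $t\mapsto(t/|t|,\max_it_i)$ identifies $(0,R)^m$ with $(\Delta_m\setminus\partial\Delta_m)\times(0,R)$. In these coordinates, $\tau$ acts as the identity on the second factor.

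**Proposition 4.3.** *There is an algorithm that decides whether a closed semialgebraic cone, described by polynomials with rational coefficients, is stably essential.*

**Proof.** Compute a semialgebraic triangulation of $(L,L_0)$ [2]. Subdivide it repeatedly, testing the star condition by quantifier elimination, until a simplicial approximation of $\tau:(L,L_0)\to(\Delta_m,\partial\Delta_m)$ is found. Attaching cones over $L_0$ and $\partial\Delta_m$ gives a simplicial model of $\theta_\Lambda$ whose domain has dimension at most $mN$.

By Freudenthal's theorem, suspension is bijective on homotopy classes of maps from a complex of dimension at most $2d-2$ to $S^d$. It therefore suffices to test whether $\Sigma^{mN}\theta_\Lambda$ is null-homotopic. Homotopy of two simplicial maps between finite complexes is decidable when the target is simply connected [5]. □

## 5 Existence under the e-MFCQ

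We begin with an existence theorem for an individual game.

**Theorem 5.1.** *Let $\Lambda$ be a closed, stably essential cone. Every game satisfying (A1) and ${\rm CQ}(\Lambda)$ has a $\Lambda$-restricted GNE.*

**Proof.** Take $R$ from Lemma 3.2 and an $n$-dimensional box $B\supseteq X$. Let $G(x,\lambda)$ have the blocks $\nabla_{x^\nu}f^\nu(x)+\sum_i\lambda_i^\nu\nabla_{x^\nu}g_i(x)$, and define

$$
\psi(\lambda,x)=\Big(\Pi_{[0,R]^m}\big(\tau(\lambda)+g(x)\big),\ \Pi_X\big(x-G(x,\lambda)\big)\Big).
$$

By Lemma 4.2(a), $\psi$ coincides with the map (6) at some $(\lambda,x)$. The second component gives $x\in X$ and (1). The first shows that $g_i(x)\ge0$ whenever $\tau_i(\lambda)>0$, which is (3). By Lemma 3.2, $\tau(\lambda)<R\mathbf 1$, so the first component also gives $g(x)\le0$. Together with (3), this yields (2). □

The condition on the cone cannot be weakened.

**Theorem 5.2.** *A closed cone $\Lambda$ guarantees existence under (A2) if and only if it is stably essential. If it is not, there is a counterexample with polynomial objectives, box strategy sets and linear shared constraints.*

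**Proof.** Sufficiency follows from Theorem 5.1 and Lemma 3.1(a).

Suppose that $\Lambda$ is not stably essential. Apply Lemma 4.2(b) to (6) with $R=1$. For some $k$, we obtain a polynomial map

$$
\psi:[-1,N+1]^{m\times N}\times I^k\to(0,1)^m\times(0,1)^k
$$

such that

$$
\psi(\lambda,z)\ne(\tau(\lambda),z)\qquad\text{for all }(\lambda,z)\in\Lambda[1]\times I^k. \tag{7}
$$

Let each player $\nu$ choose $y^\nu\in[-N,1]^m$, and let player 1 also choose $(w,z)\in I^m\times I^k$. Put $g=\sum_\nu y^\nu$. If $y_i^\nu=-N$ for some $\nu$, then $g_i\le-1$. Hence (A2) holds with $\hat y^\nu=-N\mathbf 1$.

Let $\tilde\lambda$ be the matrix with columns $w/N-y^\nu$. Use Lemma 3.3, taking the component of $F$ for $y^\nu$ to be $y^\nu-w/N$ and the component for $(w,z)$ to be $(w,z)-\psi(\tilde\lambda,z)$. Any solution of the resulting KKT system satisfies

$$
(w,z)=\psi(\tilde\lambda,z),\qquad y_i^\nu=\Pi_{[-N,1]}(w_i/N-\lambda_i^\nu).
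$$

In particular, $0<w<\mathbf 1$, so $y_i^\nu<1$. If $y_i^\nu=-N$, then $g_i<0$, so $\lambda_i^\nu=0$ and $y_i^\nu=w_i/N>0$, a contradiction. Therefore $y^\nu=w/N-\lambda^\nu$ for all $\nu$, that is, $\tilde\lambda=\lambda$.

Now $g=w-\tau(\lambda)\le0$ shows that every row of $\lambda$ is nonzero. Complementarity gives $w=\tau(\lambda)$. Thus $\psi(\lambda,z)=(\tau(\lambda),z)$ and $\tau(\lambda)\le\mathbf 1$. By (7), $\lambda\notin\Lambda$. □

**Corollary 5.3.** *A closed convex cone guarantees existence under (A2) if and only if, for each $i$, it contains a matrix whose only nonzero row is the $i$th. Every product cone $\prod_i\Lambda_i$ with all $\Lambda_i\ne\{0\}$ guarantees existence under (A2).*

**Proof.** Necessity follows from Lemma 4.1. Conversely, scale the given matrices $\lambda^{(i)}$ so that $|\lambda^{(i)}|=1$. Then $t\mapsto\sum_it_i\lambda^{(i)}$ is a right inverse of $\tau$. A product of nonzero cones contains a product of rays, which is a closed convex cone with the stated property. □

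## 6 Existence in Jointly Convex GNEPs

Under (A3), a single player may be unable to relieve the constraints, and the answer is different. We first show that a jointly convex game can confine all of its multipliers, up to scale, to a neighborhood of a prescribed set of rank-one matrices.

We use the following consequence of the theorem of Azagra and Mudarra [1, Theorem 1.10 of the arXiv version].

> Let $C\subset\mathbb R^d$ be compact, and let $G:C\to\mathbb R^d$ be continuous with $G(y)^T(x-y)<0$ for all distinct $x,y\in C$. Then there is a convex $C^1$ function on $\mathbb R^d$ that vanishes on $C$ and has gradient $G$ there.

**Proposition 6.1.** *Let $\psi$ be a polynomial map from $\Delta_m\times\Delta_N\times I^k$ into the relative interior of $\Delta_m\times I^k$, and let*

$$
E=\{t\beta^T : (t,\beta,z)\in\Delta_m\times\Delta_N\times I^k,\ \ \psi(t,\beta,z)=(t,z)\}.
$$

*For every $\delta>0$, there is a game satisfying (A1) and (A3), with polynomial objectives and polyhedral strategy sets, in which every KKT multiplier $\lambda$ has a positive multiple within $|\cdot|$-distance $\delta$ of $E$.*

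The construction starts from ellipsoidal constraints that force every player to value all resources almost equally. A rotational symmetry of the ellipsoids leaves a direction $t$ free to be set by the objectives. We then change the functions describing the ellipsoids so that the $j$th price is multiplied by $t_j$.

**Proof.** Choose $\varepsilon>0$ with $10m^2\varepsilon<\min\{\delta,1\}$, and put $K=\varepsilon^{-3}$. Choose $c>0$ so that the first component of $\psi$ takes its values in $T=\{t\in\Delta_m : t\ge2c\mathbf 1\}$.

*Step 1: Variables and feasible set.* The variables are as follows, with $M$ to be fixed below.

- Each player $\nu$ chooses $u^\nu\in[0,M]^m$.
- For each $i=1,\dots,m$ and $\nu=2,\dots,N$, player 1 chooses $a^{i\nu}\in[0,M]^m$ and player $\nu$ chooses $b^{i\nu}\in[0,M]^m$.
- Player 1 also chooses $w\in[-M,M]^m$ and $(t,z)\in T\times I^k$.

Let $\xi$ collect all the vectors $u^\nu,a^{i\nu},b^{i\nu}$. For $j=1,\dots,m$, define

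$$
S(\xi)=\sum_\nu\|u^\nu\|^2+\sum_{i}\sum_{\nu\ge2}\Big(K\|a^{i\nu}-b^{i\nu}\|^2+\varepsilon\|a^{i\nu}\|^2+\varepsilon\|b^{i\nu}\|^2\Big),
$$

$$
D_j(\xi)=\sum_{\nu\ge2}\big(\|b^{j\nu}\|^2-\|a^{j\nu}\|^2\big),
$$

$$
h_j(\xi,w)=\tfrac12\big(S(\xi)+D_j(\xi)+\|w\|^2\big)+w_j-1.
$$

For any vectors $a,b$ we have

$$
\big|\|b\|^2-\|a\|^2\big|\le\|a-b\|\,\|a+b\|\le\varepsilon^{-2}\|a-b\|^2+\varepsilon^2\big(\|a\|^2+\|b\|^2\big).
$$

Consequently,

$$
|D_j|\le\varepsilon S. \tag{8}
$$

Thus $h_j$ is a strongly convex quadratic function of $(\xi,w)$, and $h_j(0)=-1$. Choose $M$ so large that all coordinates have absolute value less than $M$ on the ellipsoids $\{h_j\le0\}$.

*Step 2: Constraint functions.* Write $S=S_1+\dots+S_m$, where $S_j$ is obtained from the formula for $S$ by keeping only the $j$th component of each vector. Put $\sigma_j(\xi)=\max\{\sqrt{S_j(\xi)},c\}$.

By strict convexity of $h_j$, the map $\nabla h_j/\sigma_j$ satisfies the hypothesis of the extension theorem on $\{h_j=0\}$. We obtain a convex $C^1$ function $g_j(\xi,w)$ such that

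$$
g_j=0\quad\text{and}\quad\nabla g_j=\nabla h_j/\sigma_j\qquad\text{on }\{h_j=0\}. \tag{9}
$$

Every line through the origin meets $\{h_j=0\}$ in two points. At both points, $g_j$ vanishes and has a positive outward derivative along the line. By convexity, $g_j$ is negative between them and positive beyond them. Hence $g_j$ and $h_j$ have the same sign everywhere.

We take $g_j\le0$, $j=1,\dots,m$, as the shared constraints. They satisfy (A3), since $g(0)<0$.

*Step 3: Objectives.* Let $P_\nu=\prod_{\mu\ne\nu}\mathbf 1^Tu^\mu$ and $P=\sum_\nu P_\nu$, and let $d$ be the degree of $\psi$. Apply Lemma 3.3 with the following components of $F$:

- $-t$ for each of the vectors $u^\nu$, $a^{i\nu}$ and $b^{i\nu}$;
- $0$ for $w$;
- $P^d\big[(t,z)-\psi\big(t,(P_1,\dots,P_N)/P,z\big)\big]$ for $(t,z)$.

The factor $P^d$ clears the denominators, so $F$ is polynomial.

*Step 4: The players nearly agree.* Consider any solution of the KKT system, and put

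$$
\kappa_j^\nu=\lambda_j^\nu/\sigma_j(\xi),\qquad r^\nu=\sum_j\kappa_j^\nu.
$$

By (9) and complementarity, $\lambda_j^\nu\nabla g_j=\kappa_j^\nu\nabla h_j$. The bounds $\pm M$ are inactive.

The condition for $u^\nu$ is $r^\nu u^\nu\ge t$, with equality in each component where $u^\nu$ is positive. Since $t>0$, we get $r^\nu>0$ and $u^\nu=t/r^\nu$. It follows that $P>0$ and

$$
\beta^\nu:=P_\nu/P=r^\nu/r,\qquad\text{where } r=\sum_\mu r^\mu .
$$

The variables $(t,z)$ do not enter $g$, and $\psi$ takes its values in $T\times I^k$. Their condition therefore gives $(t,z)=\psi(t,\beta,z)$, so

$$
t\beta^T\in E. \tag{10}
$$

Put $p^\nu=\kappa^\nu/r^\nu\in\Delta_m$. Fix $i$ and $\nu\ge2$, write $a=a^{i\nu}$ and $b=b^{i\nu}$, and set

$$
\alpha=K+\varepsilon-p_i^1>0,\qquad\alpha'=K+\varepsilon+p_i^\nu>0.
$$

The conditions for $a$ and $b$ are

$$
\alpha a-Kb\ge t/r^1,\qquad\alpha'b-Ka\ge t/r^\nu,
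$$

complementary to $a\ge0$ and $b\ge0$, respectively. They force $a>0$ and $b>0$, so both hold with equality. Elimination gives

$$
(\alpha\alpha'-K^2)\,a=\Big(\frac{\alpha'}{r^1}+\frac K{r^\nu}\Big)t,\qquad(\alpha\alpha'-K^2)\,b=\Big(\frac K{r^1}+\frac\alpha{r^\nu}\Big)t.
$$

Hence $\alpha\alpha'>K^2$, and both $a$ and $b$ are multiples of $t$. Since $\alpha+\alpha'\ge2\sqrt{\alpha\alpha'}>2K$, we also obtain

$$
p_i^\nu>p_i^1-2\varepsilon. \tag{11}
$$

*Step 5: The vectors $p^\nu$ are nearly uniform.* The condition for $w$ gives $w=-p^1$. Therefore

$$
h_j=\tfrac12\big(S+D_j+\|p^1\|^2\big)-p_j^1-1 .
$$

Feasibility and (8) imply $(1-\varepsilon)S\le4$, and hence $S\le8$.

Let $l$ maximize $p_l^1$. Then $p_l^1\ge1/m$, and $h_l=0$ by complementarity. This equality gives $(1+\varepsilon)S\ge1$, so $S\ge1/2$. Moreover, $h_i\le h_l$ and (8) give

$$
p_i^1\ge p_l^1-\varepsilon S\ge1/m-8\varepsilon\qquad\text{for all }i.
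$$

By (11), every component of every $p^\nu$ is at least $1/m-10\varepsilon$. As the components add up to one,

$$
|mp_j^\nu-1|\le10m^2\varepsilon<\delta\qquad\text{for all }j,\nu. \tag{12}
$$

*Step 6: The multipliers.* By Step 4, all the vectors in $\xi$ are multiples of $t$. Hence $\sqrt{S_j}=\gamma t_j$, where $\gamma=\sqrt S/\|t\|\ge1/2$. Since $t_j\ge2c$, we have $\sigma_j=\gamma t_j$. Thus $\lambda_j^\nu=\gamma t_jr^\nu p_j^\nu$, or equivalently

$$
\frac m{\gamma r}\,\lambda_j^\nu=t_j\beta^\nu\cdot mp_j^\nu .
$$

By (12), this multiple of $\lambda$ is within distance $\delta$ of $t\beta^T$, which belongs to $E$ by (10). □

We can now prove the main result.

**Theorem 6.2.** *For a closed positive cone $\Lambda$, the following statements are equivalent.*

*(a) Every game satisfying (A1) and (A3) has a $\Lambda$-restricted GNE.*

*(b) Every game satisfying (A1) and (A3) has a $\Lambda^{\rm nor}$-restricted GNE, that is, a normalized equilibrium with shadow prices in $\Lambda$.*

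*(c) The cone $\Lambda^{\rm nor}$ is stably essential.*

**Proof.** Theorem 5.1 and Lemma 3.1(b) show that (c) implies (b). Clearly (b) implies (a).

Suppose that (c) fails. Apply Lemma 4.2(b) to the map (5) for the closed cone $\Lambda^{\rm nor}$. We obtain a polynomial map $\psi_0$ from $I^{m\times N}\times I^k$ into the relative interior of $\Delta_m\times I^k$ such that

$$
\psi_0(\lambda,z)\ne(\tau(\lambda),z)\qquad\text{whenever }\lambda\in\Lambda^{\rm nor},\ |\lambda|=1,\ z\in I^k. \tag{13}
$$

Put $\psi(t,\beta,z)=\psi_0(t\beta^T,z)$, and let $E$ be the corresponding compact set in Proposition 6.1. If a matrix $t\beta^T\in E$ belonged to $\Lambda$, positivity would place it in $\Lambda^{\rm nor}$. Since $\tau(t\beta^T)=t$, this would contradict (13).

Hence $E$ has positive distance from the closed set $\Lambda$. Apply Proposition 6.1 with $\delta$ smaller than this distance. Because $\Lambda$ is a cone, no KKT multiplier of the resulting game lies in $\Lambda$. Thus (a) fails. □

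Call $\Lambda$ *unit-free* if it is invariant under multiplication of any single row by a positive number. This means that the restriction does not depend on the units in which the resources are measured. Every product cone is unit-free.

**Corollary 6.3.** *Let $\Lambda$ be closed and positive.*

*(a) If $\Lambda$ is convex, it guarantees existence under (A3) if and only if*

$$
\text{for every }t\in\Delta_m\text{ there is }\beta>0\text{ with }t\beta^T\in\Lambda. \tag{14}
$$

*(b) If $\Lambda$ is unit-free, it guarantees existence under (A3) if and only if $\Lambda\supseteq\Lambda^m_\beta$ for some $\beta>0$. For $\Lambda=\prod_i\Lambda_i$, this means $\bigcap_i\Lambda_i\ne\{0\}$.*

**Proof.** By Theorem 6.2 and Lemma 4.1, condition (14) is necessary in both cases.

(a) Assume (14). The sets $\Gamma(t)=\{\beta\in\Delta_N : t\beta^T\in\Lambda\}$ are nonempty and convex, and $\Gamma$ has a closed graph. If $\Lambda^{\rm nor}$ were not stably essential, we could take $\psi_0$ as in (13). By Kakutani's theorem, the correspondence

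$$
(t,z,\beta)\mapsto\{\psi_0(t\beta^T,z)\}\times\Gamma(t)
$$

has a fixed point. This contradicts (13).

(b) Condition (14) at $t=\mathbf 1/m$ gives $\mathbf 1\beta^T\in\Lambda$ for some $\beta>0$. Scaling the rows and taking limits gives $\Lambda_\beta^m\subseteq\Lambda$. The converse is Rosen's theorem. □

## 7 Computing a Restricted GNE

Every cone covered by the existence statements of Corollary 5.3 contains a product of rays

$$
\Lambda'=\{\lambda : \lambda_i=t_i\beta_i,\ t_i\ge0,\ i=1,\dots,m\},\qquad\beta_i\in\mathbb R^N_+\setminus\{0\}.
$$

For such cones, a simple change to the heuristic controlled penalty algorithm of [6] gives finite termination. With penalty parameters $\rho_i\beta_i^\nu$, the penalty term of that algorithm is

$$
\rho_i\beta_i^\nu\max\{0,g_i(x)\}=\max_{0\le t_i\le\rho_i}t_i\beta_i^\nu g_i(x).
$$

Each player has a separate maximizer $t_i$, and these may disagree when $g_i(x)=0$. We instead assign a single $t$ to a price-setting player, as in Arrow and Debreu's classical argument [3].

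Let ${\rm NEP}(\rho)$ be the game in which player $\nu$ minimizes $f^\nu+\sum_it_i\beta_i^\nu g_i$ over $X^\nu$, while an additional player maximizes $t^Tg(x)$ over $0\le t\le\rho$. It has a Nash equilibrium by convexity and compactness.

**Penalty Algorithm with a Price Player**

**Step 0.** Choose $\rho\in\mathbb R^m_{++}$.

**Step 1.** Find any Nash equilibrium $(x,t)$ of ${\rm NEP}(\rho)$.

**Step 2.** If $g(x)\le0$, stop. Otherwise, double $\rho_i$ for each $i$ with $g_i(x)>0$, and return to Step 1.

**Proposition 7.1.** *Under (A1) and ${\rm CQ}(\Lambda')$, the algorithm stops after finitely many iterations at a $\Lambda'$-restricted GNE.*

**Proof.** At each iteration, $x$ and $\lambda_i=t_i\beta_i$ satisfy (1) and (3). Lemma 3.2 gives $t_i|\beta_i|<R$. If $g_i(x)>0$, then $t_i=\rho_i$. Hence $\rho_i$ is doubled only while $\rho_i<R/|\beta_i|$, which can happen only finitely often. On termination, feasibility and (3) give (2). □

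## 8 Examples

**The river basin game.** The shared constraints of the test problem in [6] have the form in Lemma 3.1(c). Feasibility implies $x^\nu\le80$, so we may add the inactive bounds $x^\nu\le100$. By Proposition 7.1, this game has a restricted GNE for every positive product cone with nonzero factors. For such cones, nonexistence cannot explain the numerical failures reported in [6].

**Failure in linear-quadratic games.** If a closed positive cone violates (14) at some $t\in\Delta_m$, then existence already fails in a very simple game. For $0<\varepsilon<1$, let $Q=(1-\varepsilon)t\mathbf 1^T+\varepsilon\,{\rm Id}$. This matrix is nonnegative and invertible, and $Q^T\mathbf 1=\mathbf 1$. Take

$$
X^\nu=[0,2]^m,\qquad f^\nu=\tfrac12\|x^\nu-2\cdot\mathbf 1\|^2,\qquad g(x)=Q^{-T}\sum_\nu x^\nu-\mathbf 1 .
$$

The origin is a Slater point. Multiplying $g(x)\le0$ by $Q^T$ gives $\sum_\nu x^\nu\le\mathbf 1$, so the upper bounds are inactive. Condition (1) then gives $\kappa^\nu:=Q^{-1}\lambda^\nu\ge\mathbf 1$, and

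$$
\lambda^\nu=(1-\varepsilon)|\kappa^\nu|\,t+\varepsilon\kappa^\nu .
$$

Thus $\lambda/|\lambda|$ lies within $2\varepsilon$ of the compact set $\{t\beta^T : \beta\in\Delta_N\}$, which is disjoint from $\Lambda$. For small $\varepsilon$, there is no restricted GNE. Corollary 6.3 therefore remains valid for the subclass of games with linear constraints and separable, strongly convex quadratic objectives.

**A convex cone that contains none of Rosen's cones.** Give player $\nu$ an entitlement $e^\nu\in\mathbb R^m_{++}$, and choose $H\ge\max_{i,\nu,\mu}e_i^\nu/e_i^\mu$. Let $\Lambda$ consist of the matrices $\lambda\ge0$ with

$$
(e^1)^T\lambda^1=\dots=(e^N)^T\lambda^N,\qquad\lambda_i^\nu\le H\lambda_i^\mu\quad\text{for all }i,\nu,\mu.
$$

This requires all entitlements to have the same value at their owners' prices. Condition (14) holds with $\beta^\nu=1/(t^Te^\nu)$, so $\Lambda$ guarantees existence under (A3). It contains no $\Lambda_\beta^m$ unless the vectors $e^\nu$ are proportional.

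**Homology does not suffice.** Let $m=4$ and $N=5$, and let $B^d$ denote the closed unit ball in $\mathbb R^d$. Extend the Hopf map $\eta:S^3\to S^2$ radially to $B^4\to B^3$, and identify $B^3$ with $\Delta_4$. Call the resulting map $t(\cdot)$. Choose a continuous injection $\beta(\cdot)$ of $B^4$ into the relative interior of $\Delta_5$, and let $\Lambda$ consist of the nonnegative multiples of the matrices $t(q)\beta(q)^T$, $q\in B^4$.

Then $\Lambda$ is closed and positive, $\Lambda=\Lambda^{\rm nor}$, and $(L,L_0)\cong(B^4,S^3)$. The map $\theta_\Lambda:S^4\to S^3$ is the suspension of $\eta$. It is zero on reduced homology with any coefficients, but no suspension of it is null-homotopic [19]. Hence $\Lambda$ guarantees existence under both (A2) and (A3).

Now impose this restriction separately on each of $k$ groups of four resources. The map $\Sigma\theta_\Lambda$ is the one-point compactification of

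$$
\tau:\{\lambda\in\Lambda : \tau(\lambda)>0\}\to\mathbb R^4_{++}.
$$

Products of cones therefore correspond to smash products of maps, and the $k$-fold product cone has stable class $\eta^k$. It is classical that $\eta^3\ne0$ and $\eta^4=0$ [19]. By Theorem 5.2, the restriction guarantees existence under (A2) for one, two or three groups of resources, but not for four.

## 9 Conclusion

We have characterized the closed cones that guarantee a restricted GNE under the e-MFCQ, and the closed positive cones that do so in jointly convex games with a Slater point. In the first class, the price ratios among players may be prescribed separately for each resource. In the second, every guarantee of existence comes from normalized equilibria, although their weights may vary with the prices.

These characterizations concern whole classes of games. A cone that fails the test may still admit an equilibrium in a particular game. The counterexamples for general cones also need not be monotone, and their dimensions depend on the cone. We have not determined the corresponding criteria for arbitrary nonconvex cones when the games are required to be monotone or of bounded dimension.
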